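# Uniform in bandwidth limit laws for smoothed empirical processes under singular distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The uniform in bandwidth limit laws of Mason and Swanepoel for bounded translation invariant Donsker classes rest on two conditions: the bias and the variance of the smoothing error must vanish with the bandwidth. We determine when these are automatic for nondegenerate laws that have a density with respect to an infinite convolution of discrete laws with masses bounded away from zero. For any kernel whose support spans $\mathbb R^d$, each condition holds for all such classes if and only if the law is not carried by a coset of a proper Borel subgroup. Thus both are redundant for the Cantor distribution, although no modulus of continuity weaker than Lipschitz makes them redundant on the line. For the Cantor distribution both can fail if the Donsker property is weakened to stochastic boundedness and the compact law of the iterated logarithm.

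*Keywords and phrases:* Empirical processes, kernel smoothing, uniform in bandwidth, singular distribution, coupling.

## 1. Introduction and main results

Let $X,X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with common law $P$ and cumulative distribution function [c.d.f.] $F$. Write $Pg=\mathbb Eg(X)$ and
$$\alpha_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i)-Pg\big).$$
Fix a c.d.f. $K$ on $\mathbb R^d$, the *kernel*, let $U$ have c.d.f. $K$, and set
$$g*\mu_h(y)=\mathbb Eg(y+hU),\qquad h>0 .$$
The smoothed estimator of $Pg$ is $n^{-1}\sum_{i\le n}g*\mu_h(X_i)$. For $g=1\{\cdot\le x\}$ it is the kernel distribution function estimator.

Call a class $\mathcal G$ of Borel functions $g:\mathbb R^d\to[-1,1]$ *admissible* if it is $P$-Donsker and translation invariant, meaning that $g_t:=g(\cdot+t)\in\mathcal G$ for all $g\in\mathcal G$ and $t\in\mathbb R^d$. Put $\|\alpha_n\|_{\mathcal G}=\sup_{g\in\mathcal G}|\alpha_n(g)|$ and $\mathcal G_b=\{g*\mu_h-g:\ g\in\mathcal G,\ 0<h\le b\}$, and define
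$$\mu(b)=\sup_{\varphi\in\mathcal G_b}|P\varphi|,\qquad \sigma^2(b)=\sup_{\varphi\in\mathcal G_b}\operatorname{Var}\varphi(X),\qquad \Delta_n(b)=\sup_{\varphi\in\mathcal G_b}|\alpha_n(\varphi)| .$$

Mason and Swanepoel [7] treat the class of orthants, and extend their results to separable admissible classes in their Section 1.2. If $\sigma^2(b)\to0$ as $b\searrow0$, they obtain for all positive $b_n\to0$
$$\Delta_n(b_n)=o_P(1)\qquad\text{and}\qquad \Delta_n(b_n)=o\big(\sqrt{\log\log n}\big)\ \text{ a.s.}\tag{1.1}$$
The centered smoothed process then inherits the central limit theorem [CLT] and the law of the iterated logarithm [LIL], uniformly in bandwidth. Moreover $|\alpha_n(g*\mu_h)|\le\|\alpha_n\|_{\mathcal G}$ by Fubini's theorem, so $\mu(b)\to0$ is equivalent to the Glivenko–Cantelli theorem
$$\sup_{0<h\le b_n}\ \sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n g*\mu_h(X_i)-Pg\Big|\to0\quad\text{a.s.}\tag{1.2}$$
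For orthants they ask when $\mu(b)\to0$ and $\sigma^2(b)\to0$, and they show that continuity of $F$ suffices.

We ask for which $P$ these two conditions can be deleted from the general theorem, that is, for all admissible classes at once. Jensen's inequality gives, for $h\le b$ and $r>0$,
$$P(g*\mu_h-g)^2\le\sup_{|t|\le r}P(g_t-g)^2+4\,\mathbb P\{b|U|>r\}.$$
Hence both conditions hold for every kernel as soon as
$$\lim_{t\to0}\ \sup_{g\in\mathcal G}P(g_t-g)^2=0 .\tag{1.3}$$
When $P$ has a Lebesgue density, (1.3) follows from the continuity of translation in $L_1$ (Remark 2.5). A singular law is mutually singular with almost all of its translates, so one might expect a counterexample for every singular $P$. We shall see that this is not so.

We begin with an obstruction. Say that a law is *confined* if it gives mass one to a coset of a Borel subgroup $H\ne\mathbb R^d$. Say that $K$ is *full* if its support spans $\mathbb R^d$. For $d=1$ this only excludes $K=1\{\cdot\ge0\}$. Facts 1–4, used below, are stated in Section 3.

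**Proposition 1.1.** *If $P$ is confined, there is an admissible class of indicators, of VC dimension at most $d$, with the following property. For every full $K$ there is a $\kappa>0$ such that for all $b>0$ and $n\ge1$,*
$$\mu(b)\ge\kappa,\qquad\sigma^2(b)\ge\kappa^2\sup_xF(x)(1-F(x)),\qquad\Delta_n(b)\ge\kappa\sup_x|\alpha_n(1\{\cdot\le x\})|\ \text{ a.s.}$$

*Proof.* Let $P(H+x_0)=1$ and take the indicators of the sets $(H+s)\cap\{y:y\le x\}$, $s,x\in\mathbb R^d$. This class is translation invariant. A shattered set lies in one coset and is shattered by orthants, so it has at most $d$ points. On $H+x_0$ every member is zero or an orthant indicator. The class therefore inherits the $P$-Donsker property, and almost sure separability, from the orthants.

The set $L=\{u:\mathbb Ru\subset H\}$ is a proper linear subspace, so $\kappa:=\mathbb P\{U\notin L\}>0$. For $u\notin L$, the set $\{h:hu\in H\}$ is a proper Borel subgroup of $\mathbb R$, which is null by Fact 4. By Fubini's theorem there is a sequence $h\searrow0$ along which the events $\{hU\in H\}$ and $\{U\in L\}$ agree a.s.

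Suppose that no coordinate of $x$ is an atom of the corresponding marginal of $P$, and let $g$ be the indicator of $(H+x_0)\cap\{y\le x\}$. Along this sequence, for $P$-almost all $y$,
$$g*\mu_h(y)-g(y)=\mathbb P\{U\in L,\ y+hU\le x\}-1\{y\le x\}\to-\kappa1\{y\le x\}.$$
The three bounds follow from bounded convergence and right continuity, on letting $x$ run through a countable dense set of such points. $\square$

For nondegenerate confined $P$, then, (1.2) and both parts of (1.1) can fail, however fast $b_n\to0$.

Our main result shows that for a classical family of laws there is no other obstruction. A *digit law* is the law $Q$ of an a.s. convergent series
$$Z=\sum_{k\ge1}\eta_k,\tag{1.4}$$
where the $\eta_k$ are independent discrete random vectors, all of whose atoms have mass at least some fixed $\gamma>0$. The values of the $\eta_k$ are arbitrary, and no separation condition is imposed. For instance, every Bernoulli convolution $\sum\pm a_k$ is a digit law.

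**Theorem 1.2.** *Let $Q$ be a digit law that is not confined, let $R$ be any law on $\mathbb R^d$, and let $P\ll Q*R$. Then every admissible class satisfies (1.3).*

The proof is in Section 2. Taking $Q$ uniform on $[0,1]^d$ and $R$ Gaussian recovers all laws with a Lebesgue density. Combining the two results gives an exact criterion.

**Corollary 1.3.** *Let $P$ be nondegenerate and absolutely continuous with respect to a digit law. Fix a full kernel $K$. The following are equivalent.*

(i) *$P$ is not confined.*

(ii) *Every admissible class satisfies (1.3).*

(iii) *$\mu(b)\to0$ for every admissible class.*

(iv) *$\sigma^2(b)\to0$ for every admissible class.*

*Proof.* If $P\ll Q$ and $P$ is not confined, neither is $Q$. Thus (i) implies (ii) by Theorem 1.2 with $R=\delta_0$. We saw that (ii) implies (iii) and (iv). Each of these implies (i) by Proposition 1.1. $\square$

**Corollary 1.4.** *For $P$ as in Theorem 1.2, (1.1) and (1.2) hold for every separable admissible class, every kernel and all positive $b_n\to0$.*

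*Proof.* Since $\mu(b)\to0$, (1.2) holds. Given $\delta>0$, use (1.3) to choose $r$ with $\|g_t-g\|_{L_2(P)}\le\delta$ for all $g\in\mathcal G$ and $|t|\le r$. Then
$$\Delta_n(b_n)\le\sup\big\{|\alpha_n(g-g')|:\ g,g'\in\mathcal G,\ \|g-g'\|_{L_2(P)}\le\delta\big\}+2\,\mathbb P\{b_n|U|>r\}\,\|\alpha_n\|_{\mathcal G}.$$
Now (1.1) follows from Facts 1 and 2, on letting $n\to\infty$ and then $\delta\searrow0$. $\square$

### 1.1. Examples on both sides of the criterion

**Proposition 1.5.** *Let $Q$ be the law of $\sum_{k\ge1}a_k\beta_k$, where $a_k>0$, $\sum a_k<\infty$, and the $\beta_k$ are i.i.d. with a finite support that lies in no affine hyperplane of $\mathbb R^d$.*

(a) *If $\sup_ka_k/a_{k+1}<\infty$, then $Q$ is not confined.*

(b) *Let $d=1$, $\beta_k\in\{0,1\}$ and $a_k=1/(q_1\cdots q_k)$ with integers $q_k\ge2$. Then $Q$ is confined if and only if $\sup_kq_k=\infty$.*

*Proof.* (a) Put $a_0=a_1$ and choose $M$ with $a_{k-1}\le Ma_k$ for all $k\ge1$. Let $V$ be uniform on $[-a_0,a_0]$.

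We partition this interval recursively. An interval of generation $k-1$, with midpoint $c$ and half-length $\ell$, is cut at the points of the two progressions $c\pm\ell+2a_k\mathbb Z$. Each piece has one endpoint in each progression. Hence its midpoint lies in $c+a_k\mathbb Z$, and its half-length is at most $a_k$.

Let $\mathcal A_k$ be the $\sigma$-field generated by the interval of generation $k$ that contains $V$. The midpoint of this interval is $\mathbb E[V\mid\mathcal A_k]$. Therefore
$$V=\sum_{k\ge1}a_kw_k,$$
where $w_k$ is an $\mathcal A_k$-measurable integer, $|w_k|\le M$ and $\mathbb E[w_k\mid\mathcal A_{k-1}]=0$.

Let $p$ be the law of $\beta_1$ and $\gamma$ its smallest mass. Fix atoms $u\ne v$ and an integer $J>M/\gamma$, and set
$$\pi_k=\mathbb E[w_k^+\mid\mathcal A_{k-1}]/J=\mathbb E[w_k^-\mid\mathcal A_{k-1}]/J<\gamma .$$
Using fresh randomness for each $k$, choose a uniform subset of $\{1,\ldots,J\}$ of size $|w_k|$. For $j$ in this subset, let $(\beta_{jk},\beta'_{jk})$ be $(u,v)$ if $w_k>0$ and $(v,u)$ if $w_k<0$. For the other $j$, draw $\beta_{jk}=\beta_{jk}'$ from $(p-\pi_k\delta_u-\pi_k\delta_v)/(1-2\pi_k)$.

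Given $\mathcal A_{k-1}$ and all earlier draws, each of $\beta_{jk}$ and $\beta'_{jk}$ has law $p$. So $Z_j=\sum_ka_k\beta_{jk}$ and $Z_j'=\sum_ka_k\beta'_{jk}$ each have law $Q$, while
$$\sum_{j=1}^J(Z_j-Z_j')=V(u-v).$$
If $Q(H+x_0)=1$, it follows that $V(u-v)\in H$ a.s. By Fact 4, $H$ contains the line $\mathbb R(u-v)$. These lines span $\mathbb R^d$, so $H=\mathbb R^d$.

(b) The bounded case is covered by (a). Otherwise choose $k_j$ with $q_{k_j+1}\to\infty$, and consider the Borel subgroup
$$H=\{t:\ \operatorname{dist}(t/a_{k_j},\mathbb Z)\to0\}.$$
For $Z=\sum a_k\beta_k$ we have $\operatorname{dist}(Z/a_k,\mathbb Z)\le2/q_{k+1}$, so $Q(H)=1$. Since $\int_0^1\cos(2\pi t/a_{k_j})\,dt=0$ for all $j$, bounded convergence shows that $H\ne\mathbb R$. $\square$

By (a), Corollary 1.4 applies to the law of $\sum a^k\beta_k$ for every $0<a<1$. This includes the Cantor distribution, the uniform law on the Sierpiński triangle, and laws whose supports have arbitrarily small Hausdorff dimension. In contrast, the limit laws can fail when $F$ is almost Lipschitz.

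**Corollary 1.6.** *Let $d=1$ and suppose that $\omega(t)/t\to\infty$ as $t\searrow0$. There is a digit law $P$ with*
$$\sup_x\big(F(x+t)-F(x)\big)\le\omega(t)\quad\text{for all small }t>0,$$
*and an admissible class of VC dimension one for which (1.2) and both parts of (1.1) fail, for every full $K$ and all positive $b_n\to0$.*

*Proof.* Take fair digits in Proposition 1.5(b). Let $q_k=2$, except along a sequence of indices on which $q_k\to\infty$. Make this sequence so sparse that for all large $k$,
$$A_k:=\prod_{l\le k}(q_l/2)\le\inf\{\omega(t)/(3t):\ 0<t\le2^{1-k}\}.$$
Each cell $[ja_k,(j+1)a_k)$ has mass at most $2^{-k}=a_kA_k$. An interval of length $t\in[a_k,a_{k-1})$ meets at most $3t/a_k$ cells, and $t\le2^{1-k}$. Its mass is thus at most $3tA_k\le\omega(t)$ for large $k$. The law is confined and nondegenerate, so Proposition 1.1 applies. $\square$

### 1.2. The Donsker assumption cannot be relaxed to the compact LIL

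Under a Lebesgue density, total boundedness in $L_2(P)$ can replace the Donsker property in proving (1.3); see Remark 2.5. For the Cantor distribution, even a rate of $n^{-1/2}$ together with the compact LIL cannot. Its characteristic function has the same nonzero value at all the points $2\pi3^k$, $k\ge0$, so the next result applies to it.

**Proposition 1.7.** *Let $P$ be a nondegenerate law on $\mathbb R$ whose characteristic function does not vanish at infinity. There is a separable translation invariant class $\mathcal G$ of trigonometric polynomials, bounded by one, that satisfies the compact LIL and*
$$\sup_n\mathbb E\|\alpha_n\|_{\mathcal G}^2\le7,\tag{1.5}$$
*while $\inf_b\mu(b)>0$ and $\inf_b\sigma^2(b)>0$ for every full $K$. For such $K$, (1.2) and both parts of (1.1) fail for all positive $b_n\to0$.*

*Proof.* Write $e_\lambda(y)=e^{i\lambda y}$. By weak compactness there are $\lambda_k\to\infty$ such that $e_{\lambda_k}$ converges weakly in $L_2(P)$ to some $\chi$ with $P\chi\ne0$. We may assume that $\chi$ is not a.s. constant. Otherwise replace $\lambda_k$ by $\lambda_k+\lambda$, where $0<|Pe_\lambda|<1$.

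The functions
$$\Gamma_k(y,z)=(e_{\lambda_k}(y)-Pe_{\lambda_k})\,\overline{(e_{\lambda_k}(z)-Pe_{\lambda_k})}$$
lie in the unit ball of $L_2(P\otimes P)$, so we may assume that they too converge weakly. Mazur's lemma gives finitely supported convex weights $(w_{jk})_{k\ge j}$ such that $\chi_j=\sum_kw_{jk}e_{\lambda_k}\to\chi$ in $L_2(P)$, and such that the $\Lambda_j=\sum_kw_{jk}\Gamma_k$ satisfy $\sum_j\|\Lambda_{j+1}-\Lambda_j\|_2\le1$. Set
$$\mathcal G=\Big\{\operatorname{Re}\sum_kw_{jk}c_ke_{\lambda_k}:\ j\ge1,\ c_k\in\mathbb C,\ |c_k|\le1\Big\}.$$
This class is translation invariant, bounded by one, and separable in the supremum norm.

Let $W_n(\Lambda)=n^{-1}\sum_{i\ne l}\Lambda(X_i,X_l)$. By the Cauchy–Schwarz inequality and $\Lambda_j(y,y)\le4$,
$$\|\alpha_n\|_{\mathcal G}^2\le\sup_j\sum_kw_{jk}|\alpha_n(e_{\lambda_k})|^2\le4+|W_n(\Lambda_1)|+\sum_j|W_n(\Lambda_{j+1}-\Lambda_j)| .$$
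If $\Lambda$ has mean zero in each variable, then $\mathbb E|W_n(\Lambda)|^2\le2\|\Lambda\|_2^2$. The right side therefore has mean at most $4+2\sqrt2$, proving (1.5).

By the finite-dimensional CLT, the limiting Gaussian process has expected supremum at most $\sqrt7$ over each finite subset of $\mathcal G$. Sudakov's minoration shows that $\mathcal G$ is totally bounded in $L_2(P)$, and Fact 2 gives the compact LIL.

Put $\kappa=\mathbb P\{U\ne0\}>0$. As $\lambda\to\infty$ we have $b^{-1}\int_0^b\mathbb Ee^{i\lambda hU}dh\to1-\kappa$. Hence, for each $b>0$,
$$\frac1b\int_0^b(\chi_j*\mu_h-\chi_j)\,dh\to-\kappa\chi\quad\text{in }L_2(P).$$
The real and imaginary parts of $\chi_j$ belong to $\mathcal G$. By convexity, for $v=\operatorname{Re}\chi$ and for $v=\operatorname{Im}\chi$,
$$\mu(b)\ge\kappa|Pv|,\qquad\sigma^2(b)\ge\kappa^2\operatorname{Var}v(X),\qquad\Delta_n(b)\ge\kappa|\alpha_n(v)|\ \text{ a.s.}$$
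At least one choice of $v$ has nonzero mean, and at least one has positive variance. The last assertion follows from these bounds and the classical CLT and LIL. $\square$

### 1.3. Comparison with earlier results

The CLT for smoothed empirical processes over translation invariant Donsker classes goes back to Yukich [13] and van der Vaart [11]. Giné and Nickl [4] and Radulović and Wegkamp [8] go beyond Donsker classes, and Beutner and Zähle [2] treat functions of locally bounded variation and dependent data. In the work known to us, $L_2(P)$-smallness of the smoothing error is either assumed, or checked from a density of $P$ or from regularity of the functions. Theorem 1.2 uses neither a Lebesgue density nor any regularity beyond measurability. It gives no rate for $\mu(b)$, so centering the CLT at $Pg$ still requires a bias condition.

For half-lines, nondegenerate $P$ and full $K$, Lemmas 1.6 and 1.8 of [7] say that each of the two conditions holds exactly when $P$ charges no coset of $\{0\}$. Corollary 1.3 has the same form, with all proper Borel subgroups in place of $\{0\}$. Indeed, under (i) every such coset is $P$-null, as one sees by applying Theorem 1.2 and Proposition 1.1 to $P$ conditioned on the coset.

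Simon [9] and Sisask [10] derive regularity from a finite VC dimension of translates, with Haar measure as the reference measure. For the classical Cantor measure, Proposition 1.5(a) follows from work of Brown and Moran [3]. Subgroups like the one in Proposition 1.5(b), and weak limits of characters as in Proposition 1.7, are standard tools in the theory of thin sets; see Lyons [6]. Lemma 2.1 below adapts the familiar fact that the majority of $n$ bits has correlation of order $n^{-1/2}$ with each bit.

**Remark 1.8.** Some assumption on $P$ is needed in Corollary 1.3. The uniform law on the unit circle in $\mathbb R^2$ is not confined, since $X_1-X_2$ has a density. The translates of the indicator $g$ of the closed unit disc form an admissible class, yet $Pg=1$ and $Pg_t\le1/2$ for $t\ne0$. We do not have a criterion valid for all laws.

## 2. Proof of Theorem 1.2

The idea is to evaluate $\alpha_n$ at a translate that depends on the remote digits of the sample. A suitable choice changes the joint laws at all these digits simultaneously by an amount of order $n^{-1/2}$. The Donsker property forces the mean of $g$ to change by only $o(n^{-1/2})$. After $O(\sqrt n)$ such steps we have carried out a translation at total cost $o(1)$.

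### 2.1. Two couplings

We may assume $\gamma\le1/2$. Let $p$ be a discrete law on $\mathbb R^d$ whose masses are at least $\gamma$, and let $A,B,C$ be independent with law $p$. A *$\rho$-pair* is a pair whose law is the mixture of the laws of $(A,A)$ and $(A,B)$, with weights $\rho$ and $1-\rho$. Put
$$\theta_n=\gamma/(6\sqrt n).$$

**Lemma 2.1.** *Given i.i.d. $\eta^1,\ldots,\eta^n$ with law $p$, one can construct $\zeta$ so that $(\zeta,\eta^i)$ is a $\theta_n$-pair for every $i$.*

*Proof.* We may assume that $p$ is nondegenerate. For an atom $a$ let
$$S_a=\sum_i\big(1\{\eta^i=a\}-p(a)\big),\qquad v_a=\mathbb ES_a^2\le n/4,\qquad s_a=\operatorname{sign}S_a .$$
The conditional mean of $s_a$ given $\eta^i$ depends only on $1\{\eta^i=a\}$. Computing the covariance of these two variables gives
$$\mathbb E[s_a-\mathbb Es_a\mid\eta^i]=c_a\big(1\{\eta^i=a\}-p(a)\big),\qquad c_a=\mathbb E|S_a|/v_a .$$
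Since $\mathbb ES_a^4\le3v_a^2+v_a$, Hölder's inequality yields $c_a\ge(3v_a+1)^{-1/2}$. Thus $u_a=(s_a-\mathbb Es_a)/c_a$ satisfies $|u_a|\le3\sqrt n$. Define
$$\mathbb P\{\zeta=a\mid\eta^1,\ldots,\eta^n\}=p(a)+\theta_n\Big(u_a-p(a)\sum_{a'}u_{a'}\Big).$$
These numbers sum to one. They are nonnegative, because there are at most $1/\gamma$ atoms, so the bracket has absolute value at most $6\sqrt n\,p(a)/\gamma$. Finally,
$$\mathbb P\{\zeta=a\mid\eta^i\}=(1-\theta_n)p(a)+\theta_n1\{\eta^i=a\}.\qquad\square$$

**Lemma 2.2.** *Let $0\le\rho\le1$ and suppose that either*

(a) *$1-\rho'=(1-\theta_n)(1-\rho)$, or*

(b) *$\rho'=1$ and $1-\rho\le\gamma^n$.*

*Then one can construct a $\rho$-pair $(\zeta,\xi)$, jointly with i.i.d. $\eta^1,\ldots,\eta^n$ of law $p$, so that for every $i$,*
$$(\zeta,\ \xi+\eta^i)\overset d=(\zeta',\ \xi'+\eta'),\tag{2.1}$$
*where $(\zeta',\xi')$ is a $\rho'$-pair and $\eta'$ is independent of it with law $p$.*

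*Proof.* The right side of (2.1) is the mixture of $(A,A+B)$ and $(A,B+C)$ with weights $\rho'$ and $1-\rho'$.

(a) Toss a coin independently of the $\eta^i$. With probability $\rho$, let $\zeta=\xi$ be an independent draw from $p$. Otherwise take $\zeta$ from Lemma 2.1 and draw $\xi$ independently from $p$. Then $(\zeta,\xi)$ is a $\rho$-pair. The triple $(\zeta,\xi,\eta^i)$ is the mixture of $(A,A,B)$, $(A,B,A)$ and $(A,B,C)$, with weights $\rho$, $(1-\rho)\theta_n$ and $1-\rho'$. The first two components both give $(A,A+B)$, which proves (2.1).

(b) Since $p(a)^n\ge1-\rho$ for every atom $a$, we can write
$$p^{\otimes n}=(1-\rho)\sum_ap(a)\delta_{(a,\ldots,a)}+\rho\nu,$$
where $\nu$ is a probability measure with all marginals equal to $p$. With probability $1-\rho$, let $\zeta=\eta^1=\cdots=\eta^n$ and $\xi$ be two independent draws from $p$. Otherwise draw $(\eta^1,\ldots,\eta^n)$ from $\nu$, and let $\zeta=\xi$ be an independent draw from $p$. In both cases $(\zeta,\xi+\eta^i)$ has the law of $(A,A+B)$. $\square$

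### 2.2. The cost of one step

Our first goal is to show that every admissible class satisfies
$$N(t):=\sup_{g\in\mathcal G}|P(g_t-g)|\to0\quad\text{as }t\to0 .\tag{2.2}$$
A failure of (2.2) is witnessed by a sequence of functions. By Fact 1 we may therefore assume that $\mathcal G$ consists of all translates of countably many functions and of their negatives. It then has a jointly Borel parametrization by $\mathbb N\times\mathbb R^d$. Random members of $\mathcal G$ and Borel maps into $\mathcal G$ are understood through this parametrization. The suprema below are universally measurable by Fact 3.

Let $Y$ have law $R$ and be independent of the $\eta_k$ in (1.4). Put $W=Y+Z$ and $f=dP/d(Q*R)$. With $\mathcal B_m=\sigma(Y,\eta_1,\ldots,\eta_m)$, set
$$f_m=\mathbb E[f(W)\mid\mathcal B_m],\qquad\tau_m=\mathbb E|f_m-f(W)| .$$
By martingale convergence, $\tau_m\to0$.

Let $\mathbb P_m$ have density $f_m$ with respect to $\mathbb P$. Under $\mathbb P_m$ the sequence $(\eta_k)_{k>m}$ keeps its law and is independent of $\mathcal B_m$. Let $R_m$ be the $\mathbb P_m$-law of $Y+\sum_{k\le m}\eta_k$, and let $Q_m$ be the law of $Z_m=\sum_{k>m}\eta_k$. Then $P_m=R_m*Q_m$ is the $\mathbb P_m$-law of $W$, and for bounded Borel $u$,
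$$|P_mu-Pu|\le\tau_m\|u\|_\infty .\tag{2.3}$$

**Lemma 2.3.** *For every $\varepsilon>0$ there is an $n=n(\varepsilon)$ such that the following holds for all large $m$. Let $Y^1,\ldots,Y^n$ be i.i.d. with law $R_m$, let $Z^1,\ldots,Z^n$ be i.i.d. with law $Q_m$, and let $G$ be a random member of $\mathcal G$. If $(Y^1,\ldots,Y^n)$ is independent of $(G,Z^1,\ldots,Z^n)$, then*
$$\Big|\mathbb E\Big[\frac1n\sum_{i=1}^nG(Y^i+Z^i)-P_mG\Big]\Big|\le\frac\varepsilon{\sqrt n}.$$

*Proof.* By Fact 1 we can choose $\delta$, a finite $\delta$-net $\mathcal N\subset\mathcal G$ in $L_2(P)$, and $n$ such that
$$\mathbb E\sup_{g\in\mathcal G}|\alpha_n(g-g^\circ)|\le\varepsilon/2,$$
where $g^\circ$ is the first member of $\mathcal N$ within $\delta$ of $g$. The supremum is at most $4\sqrt n$.

Write $\alpha'(g)=n^{-1/2}\sum_i(g(Y^i+Z^i)-P_mg)$. Changing the law of the $n$ observations and the centering by means of (2.3), we get
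$$\mathbb E|\alpha'(G-G^\circ)|\le\varepsilon/2+6n^{3/2}\tau_m .$$
Next put $\bar u(z)=\int u(y+z)R_m(dy)$. Conditioning on $(G,Z^1,\ldots,Z^n)$ gives
$$|\mathbb E\alpha'(G^\circ)|\le\sum_{u\in\mathcal N}\mathbb E\Big|\frac1{\sqrt n}\sum_i\big(\bar u(Z^i)-Q_m\bar u\big)\Big|\le\sum_{u\in\mathcal N}\big(\operatorname{Var}\bar u(Z_m)\big)^{1/2}.$$
Under $\mathbb P_m$, the variable $\bar u(Z_m)$ is the conditional mean of $u(W)$ given $Z_m$, while $u_m=\mathbb E[u(W)\mid\mathcal B_m]$ is independent of $Z_m$. Hence
$$\operatorname{Var}\bar u(Z_m)\le\mathbb E\big[f_m(u(W)-u_m)^2\big]\le\mathbb E\big[f(W)(u(W)-u_m)^2\big]+4\tau_m .$$
This tends to zero by martingale and dominated convergence. Since $n$ and $\mathcal N$ are fixed, $|\mathbb E\alpha'(G)|\le\varepsilon$ for all large $m$, uniformly in $G$. $\square$

### 2.3. From small steps to translations

Let $(\eta_k')$ be an independent copy of $(\eta_k)$, with corresponding sums $Z'$ and $Z_m'$.

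**Lemma 2.4.** *As $m\to\infty$, $\mathbb EN(Z_m-Z_m')\to0$.*

*Proof.* Fix $\varepsilon>0$. Using Lemma 2.3, choose in this order
$$r=n(\varepsilon),\qquad c=1+6r\gamma^{-1}\log(1/\gamma),\qquad n=n(\varepsilon/c).$$
Let $m$ be large enough for both applications of that lemma.

For $k>m$ let $(\zeta_k,\xi_k)$ be independent $\rho$-pairs for the laws of the $\eta_k$. Write $\zeta=(\zeta_k)_{k>m}$ and $T=\sum_{k>m}\xi_k$. The series converges a.s., since $(\xi_k)$ has the law of $(\eta_k)_{k>m}$. For any Borel map $\zeta\mapsto g^\zeta\in\mathcal G$ define
$$\Phi(\rho)=\mathbb E\big[P_m(g^\zeta)_T\big].$$

Suppose that $\rho,\rho'$ satisfy (a) of Lemma 2.2. Apply that lemma independently for each $k>m$, and set $Z^i=\sum_{k>m}\eta_k^i$. Take $Y^1,\ldots,Y^n$ i.i.d. with law $R_m$, independent of all these variables. By translation invariance $G=(g^\zeta)_T$ belongs to $\mathcal G$, and $\mathbb EP_mG=\Phi(\rho)$. On the other hand, (2.1) gives
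$$\mathbb EG(Y^i+Z^i)=\mathbb Eg^\zeta\Big(Y^i+\sum_{k>m}(\xi_k+\eta_k^i)\Big)=\Phi(\rho').$$
Lemma 2.3 therefore yields
$$|\Phi(\rho')-\Phi(\rho)|\le\frac{\varepsilon}{c\sqrt n}\qquad\text{if }1-\rho'=(1-\theta_n)(1-\rho).\tag{2.4}$$
The same argument, with case (b) and sample size $r$, yields
$$|\Phi(1)-\Phi(\rho)|\le\varepsilon\qquad\text{if }1-\rho\le\gamma^r.\tag{2.5}$$

Start from $\rho=0$ and use (2.4) $J$ times, where $J=\lceil r\log(1/\gamma)/\theta_n\rceil\le c\sqrt n$. Since $(1-\theta_n)^J\le\gamma^r$, we can finish with (2.5). Thus
$$|\Phi(1)-\Phi(0)|\le2\varepsilon$$
for every Borel map $\zeta\mapsto g^\zeta$.

When $\rho=1$ we have $T=\sum_{k>m}\zeta_k$. When $\rho=0$, $T$ has law $Q_m$ and is independent of $\zeta$. Taking the supremum over all Borel maps, and using Fact 3 and $\mathcal G=-\mathcal G$, we obtain
$$\mathbb E\sup_{g\in\mathcal G}\Big|P_mg_{Z_m}-\int P_mg_t\,Q_m(dt)\Big|\le2\varepsilon .$$
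The same holds for $Z'_m$. Translation invariance gives $N(t-s)=\sup_g|P(g_t-g_s)|$, so (2.3) implies $\mathbb EN(Z_m-Z_m')\le4\varepsilon+2\tau_m$. $\square$

*Proof of Theorem 1.2.* The function $N$ is even and subadditive. Let $D$ be the countable group generated by the values of all the $\eta_k$. Then
$$H=\Big\{t:\ \inf_{s\in D}N(t-s)=0\Big\}$$
is a universally measurable subgroup of $\mathbb R^d$. For every $m$, the vectors $Z-Z'$ and $Z_m-Z_m'$ differ by an element of $D$. Lemma 2.4 thus shows that $Z-Z'\in H$ a.s. By Fubini's theorem, $Q(H+x_0)=1$ for some $x_0$.

By inner regularity there is a $\sigma$-compact $E\subset H$ with $Q(E+x_0)=1$. The group generated by $E$ is $\sigma$-compact, hence Borel. Since $Q$ is not confined, this group is $\mathbb R^d$, and so $H=\mathbb R^d$.

It follows that, for every $\varepsilon>0$, countably many translates of $\{N\le\varepsilon\}$ cover $\mathbb R^d$. This set therefore has positive Lebesgue measure. By Fact 4, $\{N\le2\varepsilon\}$ is a neighborhood of zero. We have proved (2.2) for every admissible class.

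To pass to (1.3), let $\mathcal G$ be any admissible class and fix $\lambda\in\mathbb R^d$. The functions $g(y)\cos(\lambda\cdot y+s)$, with $g\in\mathcal G$ and $s\in\mathbb R$, form an admissible class by Fact 1. For $\psi(y)=\cos(\lambda\cdot y+s)$, applying (2.2) to this class gives, as $t\to0$,
$$\sup_{g\in\mathcal G}|P[(g_t-g)\psi]|\le\sup_{g\in\mathcal G}|P[(g\psi)_t-g\psi]|+|\lambda||t|\to0.\tag{2.6}$$
Now let $t_j\to0$ and $g^j\in\mathcal G$. Since $\mathcal G$ is totally bounded and translation invariant, the sequence $g^j_{t_j}-g^j$ is relatively compact in $L_2(P)$. By (2.6), for each limit point $u$ the signed measure $u\,dP$ has zero Fourier transform. Hence $u=0$, which proves (1.3). $\square$

**Remark 2.5.** If $P$ has a Lebesgue density $f$, the left side of (2.6) is at most $\int|(f\psi)(y-t)-(f\psi)(y)|\,dy$, which tends to zero. The last paragraph of the proof then gives (1.3) for every bounded translation invariant class that is totally bounded in $L_2(P)$.

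## 3. Facts used in the proofs

**Fact 1** ([12], Corollary 2.3.12 and Section 2.10). A uniformly bounded $P$-Donsker class $\mathcal G$ is totally bounded in $L_2(P)$, and
$$\lim_{\delta\searrow0}\limsup_{n\to\infty}\mathbb E^*\sup\big\{|\alpha_n(g-g')|:\ g,g'\in\mathcal G,\ \|g-g'\|_{L_2(P)}\le\delta\big\}=0 .$$
Subclasses, finite unions and pairwise products of uniformly bounded $P$-Donsker classes are $P$-Donsker.

**Fact 2** ([5], Theorem 9). Let $\mathcal G$ be uniformly bounded, and separable in the sense of Definition 1 of [7]. Suppose that it is totally bounded in $L_2(P)$ and that $\|\alpha_n\|_{\mathcal G}/\sqrt{\log\log n}\to0$ in probability. Then $\mathcal G$ satisfies the *compact LIL*. That is, $\alpha_n/\sqrt{2\log\log n}$ is a.s. relatively compact in $\ell^\infty(\mathcal G)$, and its limit points are the maps $g\mapsto P[(g-Pg)u]$ with $Pu^2\le1$.

**Fact 3** ([1], Propositions 7.47 and 7.50). Let $\Psi(\vartheta,x)$ be a bounded Borel function on a product of Polish spaces. Then $\sup_\vartheta\Psi(\vartheta,x)$ is universally measurable. Its integral under any law $\nu$ equals the supremum of $\int\Psi(\vartheta(x),x)\,\nu(dx)$ over Borel maps $\vartheta(\cdot)$.

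**Fact 4** (Steinhaus). If $A\subset\mathbb R^d$ is Lebesgue measurable with positive measure, then $A-A$ is a neighborhood of zero. In particular, every proper Borel subgroup of $\mathbb R^d$ is Lebesgue null.
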